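\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\K}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\AMO}{\mathrm{AMO}}

\title{Counting Markov Equivalent DAGs with Background Knowledge:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharma (UAI 2023) proved that the DAGs of a Markov equivalence class that respect a prescribed set of edge directions can be counted in time $O(k!\,k^2n^4)$, where $n$ is the number of vertices and $k$ is the max-clique-knowledge. That proof rests on the analysis of the Clique-Picking algorithm of Wien\"obst, Bannach and Li\'skiewicz. We give a short proof that uses no result of either work. The ancestral cliques of an acyclic moral orientation form a tree, and a tree has one more node than it has edges. Summing this identity over all orientations gives a single recurrence with at most $2n+1$ subproblems, which can be evaluated in time $O(n^3+2^kk^2n^2)$.
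\end{abstract}

\section{Introduction}

Directed acyclic graphs (DAGs) are a standard model for causal relations among random variables. Different DAGs can imply the same conditional independences, and they are then said to lie in the same \emph{Markov equivalence class} (MEC). The size of an MEC measures how much those independences leave undecided. \citet{WBL21} showed how to compute it in polynomial time.

\paragraph{Counting under background knowledge}
The directions of some edges are often known in advance \citep{Meek95}, and one then wants to count only the members of the class that respect them. This problem is \#P-hard \citep{WBL21}. However, \citet{Sharma23} proved it fixed-parameter tractable in the \emph{max-clique-knowledge} $k$, the largest number of vertices covered by the prescribed edges inside a single clique. The running time obtained there is $O(k!\,k^2n^4)$.

\subsection{Our Contributions}

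\paragraph{Main result}
We give a simpler proof of Sharma's theorem, with the somewhat better bound $O(n^3+2^kk^2n^2)$ (Theorem~\ref{thm:main}). With no background knowledge, it is also a new proof that the size of an MEC is computable in polynomial time.

\paragraph{Discussion}
The problem reduces to counting orientations of a chordal graph. Those that begin with a given clique are counted by a product. The difficulty is that one orientation can begin with several cliques.

The earlier proof charges each orientation to one canonical maximal clique. Defining that clique takes a rooted clique tree, the ``flowers'' of the minimal separators, and two partial orders. Counting the orientations charged to it takes a second recursion, over permutations with forbidden prefixes. The subproblems are found and analyzed through a modified lexicographic breadth-first search.

We make no canonical choice. Each orientation is counted at \emph{every} clique with which it can begin, using integer weights that depend only on the graph and that add up to one (Lemma~\ref{lem:one}). The subproblems are ordinary connected components, and none of the constructions above is needed. The only results we quote are the classical description of an MEC by its essential graph and the fact that a perfect elimination ordering of a chordal graph can be found in linear time.

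\subsection{Related Work}

\citet{HJY15} count orientations by branching on their unique source; Lemma~\ref{lem:source} is a version of this familiar uniqueness. Placing a whole clique first, and so reaching only linearly many subproblems, is the idea of Clique-Picking \citep{WBL21}. The journal version \citep{WBL23} also treats background knowledge. The closest predecessor of our recurrence is Proposition~2 of \citet{WBL21}. It sums over the same cliques as ours, the maximal cliques and minimal separators, but its coefficients count permutations with forbidden prefixes. The parameter $k$, and the way it enters Lemma~\ref{lem:psi}, come from \citet{Sharma23}.

Our tools have classical origins. Dynamic programming over full components of separators is standard in treewidth algorithms \citep{ACP87,BT01}. Our weights are the exponents in the clique--separator factorization of a decomposable model \citep{Lauritzen96}. Removing a choice of root by subtracting edges from nodes goes back to \citet{Otter48}. What is new, to our knowledge, is Lemma~\ref{lem:one} and the recurrence it yields.

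\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.}
Let $H=(V,E)$ be an undirected graph. For $D\subseteq V$, we write $H[D]$ for the induced subgraph, $H-D$ for $H[V\setminus D]$, and $N(D)$ for the set of vertices outside $D$ with a neighbor in $D$. Components are identified with their vertex sets. Cliques need not be maximal, and $\varnothing$ is a clique. A \emph{UCCG} is an undirected connected chordal graph. In an orientation, $\pa(v)$ is the set of parents of $v$. A directed edge $u\to v$ \emph{leaves} $D$ if $u\in D$ and $v\notin D$.

\textbf{Markov equivalence classes and AMOs.}
A \emph{v-structure} is an induced subgraph $a\to b\leftarrow c$. An \emph{acyclic moral orientation} (AMO) of a partially directed graph directs its undirected edges so that the result is acyclic and has no new v-structure. For an undirected graph, this means an acyclic orientation in which every parent set is a clique.

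An MEC is given by its \emph{essential graph} $G$, and its members are exactly the AMOs of $G$. The graph $G$ is a chain graph: no cycle that follows directed edges forwards and undirected edges either way contains a directed edge. It has no induced subgraph $a\to b-c$. Its \emph{undirected components}, the components that remain when the directed edges are deleted, are UCCGs \citep{VP90,AMP97}.

\textbf{Perfect orderings.}
A linear order of the vertices of an undirected graph is \emph{perfect} if the earlier neighbors of each vertex form a clique; that is, if it is the reverse of a perfect elimination ordering. Every chordal graph has one, and one can be found in linear time \citep{RTL76}.

\begin{observation}\label{obs:path}
In a perfect ordering, the latest vertex of an induced path is an end of the path.
\end{observation}

\begin{proof}
Otherwise its two neighbors on the path are earlier than it and are not adjacent.
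\end{proof}

\textbf{Background knowledge.}
This is a set $\K$ of directed edges $u\to v$, each present in $G$ either as $u-v$ or as $u\to v$. An orientation of some or all of the edges is \emph{consistent} if it reverses no edge of $\K$. We write $\#\AMO(G,\K)$ for the number of consistent AMOs. The \emph{max-clique-knowledge} $k$ is the maximum, over the cliques $Y$ of the undirected components, of the number of vertices covered by the edges of $\K$ that have both ends in $Y$. We write $\Psi(Y)$ for the number of linear orders of $Y$ in which all those edges point forwards.

\section{Main Result}\label{sec:main}

\begin{problem}\label{prob:main}
\textbf{INPUT:} An essential graph $G$ on $n$ vertices and background knowledge $\K$.

\noindent\textbf{OUTPUT:} $\#\AMO(G,\K)$.
\end{problem}

As in \citet{Sharma23}, an arithmetic operation counts as one step. All our integers have $O(n\log n)$ bits. In running times, $k$ is read as $1$ when it is $0$.

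\begin{theorem}[Main result]\label{thm:main}
Problem~\ref{prob:main} can be solved in time $O(n^3+2^kk^2n^2)$, and hence in time $O(k!\,k^2n^4)$.
\end{theorem}

We begin with the usual reduction to chordal graphs. Its short proof is recalled in the Supplementary Material.

\begin{proposition}\label{prop:reduce}
$\#\AMO(G,\K)=\prod_H\#\AMO(H,\K[H])$, where $H$ runs over the undirected components of $G$ and $\K[H]$ consists of the edges of $\K$ with both ends in $H$.
\end{proposition}

From now on we fix a UCCG $H=(V,E)$ and write $\K$ for $\K[H]$. Section~\ref{sec:alg} derives the recurrence, and Section~\ref{sec:time} bounds the cost of evaluating it.

\section{The Algorithm}\label{sec:alg}

We first describe the subproblems and how a clique splits them.

\begin{definition}[Full components and blocks]
For a clique $X$, a component $B$ of $H-X$ is a \emph{full component of $X$} if $N(B)=X$. Let $c(X)$ be the number of full components of $X$.

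A \emph{block} is a nonempty set $D\subseteq V$ such that $H[D]$ is connected and $N(D)$ is a clique. Let $\cC(D)$ be the set of cliques $X$ with $N(D)\subsetneq X\subseteq N(D)\cup D$. For $X\in\cC(D)$, let $\cB(D,X)$ be the set of components of $H[D\setminus X]$.
\end{definition}

\begin{observation}\label{obs:blocks}
The members of $\cB(D,X)$ are exactly the components of $H-X$ that meet $D$. They are blocks smaller than $D$, and they include every full component of $X$.
\end{observation}

\begin{proof}
Since $N(D)\subseteq X$, a component of $H-X$ that meets $D$ lies in $D\setminus X$. Its neighborhood lies in the clique $X$. A full component of $X$ is adjacent to the nonempty set $X\cap D$ and avoids $N(D)$, so it meets $D$.
\end{proof}

\begin{definition}[Orientations of a block]
For a block $D$, let $\Omega(D)$ be the set of consistent acyclic orientations of the edges with at least one end in $D$ such that no edge leaves $D$ and every parent set is a clique. Put $f(D)=|\Omega(D)|$.
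\end{definition}

The set $V$ is a block, and $f(V)=\#\AMO(H,\K)$. Given $\alpha\in\Omega(D)$, we list $N(D)$ first and then list $D$ in a topological order of $\alpha$. The earlier neighbors of each $v\in D$ are then its parents, so this is a perfect ordering of $H[N(D)\cup D]$. In this section, ``earliest'' and ``latest'' refer to this ordering.

\begin{lemma}\label{lem:source}
In every $\alpha\in\Omega(D)$, exactly one vertex $v\in D$ has $\pa(v)=N(D)$.
\end{lemma}

\begin{proof}
Let $s$ be the earliest vertex of $D$, so that $\pa(s)\subseteq N(D)$. For $x\in N(D)$, take a shortest $x$--$s$ path in $H[D\cup\{x\}]$. By Observation~\ref{obs:path} its latest vertex is $s$. It therefore contains no other vertex of $D$, and is the single edge $x\to s$. Thus $\pa(s)=N(D)$. For any other $t\in D$, the latest vertex of a shortest $s$--$t$ path in $H[D]$ is $t$, so $t$ has a parent in $D$.
\end{proof}

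Call a set \emph{ancestral} in $\alpha\in\Omega(D)$ if it contains the parents of each of its vertices. If $X\in\cC(D)$ is ancestral, then no edge leaves any $B\in\cB(D,X)$, because $N(B)\subseteq X$. So $\alpha$ restricts to a member of $\Omega(B)$ for each such $B$.

The next lemma is the main step. The picture behind it is that $N(D)$ and the ancestral cliques in $\cC(D)$ form a tree, in which a child is obtained by adding one vertex. The root $N(D)$ has one child, and every other node $X$ has $c(X)$ children.

\begin{lemma}\label{lem:one}
Let $\alpha\in\Omega(D)$, and let $\cA$ be the set of cliques in $\cC(D)$ that are ancestral in $\alpha$. Then
\[
\sum_{X\in\cA}\bigl(1-c(X)\bigr)=1 .
\]
\end{lemma}

\begin{proof}
We count $T=\{v\in D:\ \pa(v)=N(D)\text{ or }\pa(v)\in\cA\}$ in two ways.

If $v\in T$, then $\pa(v)\cup\{v\}$ belongs to $\cA$ and has $v$ as its latest vertex. Conversely, let $v$ be the latest vertex of some $X\in\cA$. Then $v\in D$, and $\pa(v)=X\setminus\{v\}$ because $X$ is an ancestral clique. This set contains $N(D)$ and is still ancestral, so $v\in T$. Hence $|T|=|\cA|$.

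Now group the vertices of $T$ by parent set. By Lemma~\ref{lem:source}, exactly one has parent set $N(D)$. A vertex with parent set $X\in\cA$ is adjacent to all of $X$, so it lies in a full component of $X$. Each full component $B$ of $X$ belongs to $\cB(D,X)$ and contains exactly one such vertex, by Lemma~\ref{lem:source} applied to the restriction of $\alpha$ in $\Omega(B)$. Hence $|T|=1+\sum_{X\in\cA}c(X)$.
\end{proof}

Summing over $\alpha$ gives the recurrence.

\begin{lemma}\label{lem:rec}
Let $D$ be a block. If an edge of $\K$ leaves $D$, then $f(D)=0$. Otherwise
\begin{equation}\label{eq:rec}
f(D)=\sum_{X\in\cC(D)}\bigl(1-c(X)\bigr)\,\Psi(X\cap D)\prod_{B\in\cB(D,X)}f(B).
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds by definition. For the second, sum Lemma~\ref{lem:one} over $\alpha\in\Omega(D)$ and exchange the two sums. It remains to show that a given $X\in\cC(D)$ is ancestral in exactly $\Psi(X\cap D)\prod_Bf(B)$ members of $\Omega(D)$.

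The edges with an end in $D$ fall into disjoint classes: those between $N(D)$ and $X\cap D$; those inside $X\cap D$; and, for each $B\in\cB(D,X)$, those with an end in $B$. If $X$ is ancestral in $\alpha$, then $\alpha$ directs the first class into $D$, orients the second by a consistent linear order of the clique $X\cap D$, and restricts to a member of each $\Omega(B)$.

Conversely, make these choices independently. Edges between different parts of the sequence $N(D),\ X\cap D,\ D\setminus X$ point forwards, and no part contains a directed cycle. So the result is acyclic, no edge leaves $D$, and $X$ is ancestral. The parents of a vertex of $X$ lie in the clique $X$. The parents of a vertex of $B$ form a clique by the choice from $\Omega(B)$. Finally, the first class is oriented consistently because no edge of $\K$ leaves $D$, and the others are by choice. So the result lies in $\Omega(D)$.
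\end{proof}

Only the cliques in
\[
\cX=\{X:\ X\text{ is a clique of }H\text{ and }c(X)\neq1\}
\]
contribute to \eqref{eq:rec}. (These are the maximal cliques and the minimal separators, although we do not need this fact.) By Lemma~\ref{lem:rec} and induction on $|D|$, Algorithm~\ref{alg:count} returns $f(D)$.

\begin{algorithm}[ht]
\caption{$\texttt{count}(D)$}\label{alg:count}
\DontPrintSemicolon
\KwIn{A block $D$ of $H$.}
\KwOut{$f(D)$.}
\If{$\mathrm{memo}[D]$ is undefined}{
  \eIf{an edge of $\K$ leaves $D$}{
    $\mathrm{memo}[D]\gets0$\;
  }{
    $\mathrm{memo}[D]\gets\sum_{X\in\cX\cap\cC(D)}(1-c(X))\,\Psi(X\cap D)\prod_{B\in\cB(D,X)}\texttt{count}(B)$\;
  }
}
\KwRet $\mathrm{memo}[D]$\;
\end{algorithm}

\section{Time Complexity Analysis}\label{sec:time}

We show that there are few terms and few subproblems. Fix any perfect ordering of $H$, to which ``earliest'' and ``latest'' now refer. Let $P_v$ be the clique of earlier neighbors of $v$.

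\begin{lemma}\label{lem:cliques}
Let $X$ be a clique.
\begin{enumerate}
\item[(a)] If $c(X)=0$, then $X=P_v\cup\{v\}$ for some $v$.
\item[(b)] At least $c(X)-1$ vertices $v$ have $P_v=X$.
\end{enumerate}
In particular, every member of $\cX$ is one of the at most $2|V|$ cliques $P_v$ and $P_v\cup\{v\}$.
\end{lemma}

\begin{proof}
(a) Since $c(\varnothing)=1$, the set $X$ has a latest vertex $v$, and $X\subseteq P_v\cup\{v\}$. Any further vertex of this clique would be adjacent to all of $X$, and so would lie in a full component.

(b) Let $B_1,\dots,B_{c(X)}$ be the full components of $X$, and let $s_i$ be the earliest vertex of $B_i$. Number them so that $s_1$ is the earliest of all. Let $i\ge2$. Clearly $P_{s_i}\subseteq N(B_i)=X$. For $x\in X$, take a shortest $s_1$--$s_i$ path in $H[B_1\cup\{x\}\cup B_i]$. By Observation~\ref{obs:path} its latest vertex is $s_i$, so it contains no other vertex of $B_i$. The neighbor of $s_i$ on the path is therefore $x$, and $x\in P_{s_i}$. Thus $P_{s_i}=X$.
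\end{proof}

\begin{proposition}\label{prop:calls}
The call $\texttt{\textup{count}}(V)$ reaches at most $2|V|+1$ distinct blocks.
\end{proposition}

\begin{proof}
Every block $B\ne V$ that is reached is a component of $H-X$ for some $X\in\cX$. It is a full component of the clique $S=N(B)\subseteq X$. We claim that $c(S)\ge2$. If $S=X$, this holds because $c(X)\ne1$. Otherwise, the component of $H-S$ containing $X\setminus S$ is a second full component. By Lemma~\ref{lem:cliques}(b), the number of such blocks is at most
\[
\sum_{S:\,c(S)\ge2}c(S)\ \le\ 2\sum_{S:\,c(S)\ge2}\bigl(c(S)-1\bigr)\ \le\ 2|V|.\qedhere
\]
\end{proof}

The parameter $k$ enters only through the following routine fact, which is proved in the Supplementary Material.

\begin{lemma}\label{lem:psi}
Let $Y$ be a clique. Given $|Y|$, the edges of $\K$ inside $Y$, and a table of factorials, $\Psi(Y)$ can be computed in time $O(2^kk^2)$.
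\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The undirected components of $G$ are found in time $O(n^2)$, and their sizes add up to $n$. By Proposition~\ref{prop:reduce}, it therefore suffices to bound the cost of $\texttt{count}(V)$ for one UCCG with $|V|=n$.

Compute the factorials up to $n!$ and a perfect ordering. For each distinct clique $X$ of the form $P_v$ or $P_v\cup\{v\}$, find the components of $H-X$, the number $c(X)$, and the at most $k^2$ edges of $\K$ inside $X$. This takes time $O(n^2)$ per clique, and it determines $\cX$ by Lemma~\ref{lem:cliques}. Insert the incidence vectors of the $O(n^2)$ components into a binary trie, so that equal components share one memo entry. The preprocessing takes time $O(n^3)$ in all.

For a block $D$, finding $N(D)$ and testing whether an edge of $\K$ leaves $D$ takes time $O(n^2)$. For each of the at most $2n$ cliques $X\in\cX$, time $O(n)$ suffices to test whether $X\in\cC(D)$, select the components of $H-X$ that meet $D$, and multiply their values. The factor $\Psi(X\cap D)$ costs a further $O(2^kk^2)$. So each block costs $O(n^2+2^kk^2n)$, and Proposition~\ref{prop:calls} gives the total $O(n^3+2^kk^2n^2)$. This is $O(k!\,k^2n^4)$ because $2^k\le2\,k!$.

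Finally, $f(B)\le|B|!$ for every block $B$, so each term of \eqref{eq:rec} has absolute value at most $n\cdot n!$. All integers that occur thus have $O(n\log n)$ bits.
\end{proof}

\section{A Worked Example}

Take Example~3 in Figure~1 of \citet{Sharma23}. The maximal cliques are $1234$, $3456$ and $567$, where we omit braces, and $\K=\{1\to2,\ 3\to6\}$. The other members of $\cX$ are $34$ and $56$, each with two full components. The proper blocks reached have
\[
f(12)=\Psi(12)=1,\qquad f(7)=1,\qquad f(567)=\Psi(56)f(7)=2,\qquad f(1234)=0,
\]
the last because $3\to6$ leaves $1234$. The terms of \eqref{eq:rec} for $D=V$ are as follows.

\begin{center}
\begin{tabular}{lrrlr}
\toprule
$X$ & $1-c(X)$ & $\Psi(X)$ & $\prod_Bf(B)$ & term\\
\midrule
$1234$ & $1$  & $12$ & $f(567)=2$      & $24$\\
$3456$ & $1$  & $12$ & $f(12)f(7)=1$   & $12$\\
$567$  & $1$  & $6$  & $f(1234)=0$     & $0$\\
$34$   & $-1$ & $2$  & $f(12)f(567)=2$ & $-4$\\
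$56$   & $-1$ & $2$  & $f(1234)f(7)=0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

There are thus $32$ consistent DAGs. A direct count by source vertex agrees: the sources $1,\dots,7$ contribute $12,0,10,7,3,0,0$.

\section{Conclusion}

Counting each orientation at all of its ancestral cliques, with the weights $1-c(X)$, removes the need to choose a canonical one. The recurrence reduces Problem~\ref{prob:main} to $O(n^2)$ counts of linear extensions of partial orders on at most $k$ elements. Conversely, when $G$ is complete the problem is that of counting linear extensions. The best possible dependence on $k$ is therefore a question about linear extensions, and faster algorithms for them, such as that of \citet{Oka26}, can be substituted in Lemma~\ref{lem:psi}.

\appendix
\section*{Supplementary Material}

\section{Proof omitted from Section~\ref{sec:main}}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
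As $G$ is a chain graph, its undirected components are induced subgraphs, so an AMO of $G$ restricts to an AMO of each of them. Conversely, choose an AMO of each component and keep the directed edges of $G$. A directed cycle cannot use a directed edge of the chain graph $G$, and it cannot lie within one component. A new v-structure would use two undirected edges of $G$ or exactly one. In the first case it would lie within one component, and in the second $G$ would have an induced $a\to b-c$. Both are impossible, so the result is an AMO of $G$. Each edge of $\K$ either lies within one component or is already directed correctly in $G$, so consistency can be checked component by component.
\end{proof}

\section{Proof omitted from Section~\ref{sec:time}}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Let $W$ be the set of vertices covered by the edges of $\K$ inside $Y$, so that $|W|\le k$. Whether an order of $Y$ is consistent depends only on the order it induces on $W$. Hence $\Psi(Y)=\Psi(W)\,|Y|!/|W|!$. Trying all orders of $W$ takes time $O(k!\,k^2)$, which is already enough for Sharma's bound. For the stated bound we use the standard dynamic program over subsets \citep[see][]{DDD06}. We have $\Psi(\varnothing)=1$. For $\varnothing\ne U\subseteq W$, choosing the last vertex gives $\Psi(U)=\sum_u\Psi(U\setminus\{u\})$, where $u$ runs over the vertices of $U$ from which no edge of $\K$ leads into $U$. There are at most $2^k$ sets $U$, and each costs $O(k^2)$.
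\end{proof}

\end{document}
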